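# Independent Components without Moments: a Dimension-Free Rigidity Inequality in Frobenius Norm, a Robust Correlation Estimator, and Source Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X=\mu+A\xi$ in $\mathbb R^d$, where $A$ is nonsingular and $\xi$ has independent components. For components drawn from a weakly compact family of non-normal laws, we show that any independent component model within total variation distance $\delta$ of this one has the same mixing matrix, apart from order and scale, up to a relative Frobenius error $O(\delta)$. It also reproduces the whole symmetrized source vector with Euclidean error $O_P(\delta)$. Here $\delta$ must be below a constant. All constants are free of $d$, and no moments, densities or symmetry are assumed. We then construct an estimator of shape and correlation from pairwise differences. For identically distributed components with any nondegenerate law, and a fraction $\varepsilon$ of arbitrary outliers, its relative Frobenius error for shape is $O(\varepsilon+d\sqrt{(\log d)/n})$ once this quantity is small, with constants depending only on that law. This is the normal-theory minimax rate, apart from the factor $\sqrt{\log d}$ in the sampling term. We give no efficient algorithm for the estimator.

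*AMS 2020 Subject Classification:* Primary 62G35; Secondary 62H12, 62E10.

*Key words and phrases:* dispersion estimation; independent components; heavy tails; contamination; Darmois-Skitovich theorem; U-process.

## 1 Introduction and preliminaries

Robust estimation of dispersion is best understood for normal and elliptical models. Zhou and Serfling (2008, Example C and Remark B) set a more nonparametric goal. For $X=\Sigma^{1/2}\xi$, they seek a robust estimator of the *correlation matrix* of $\Sigma$ that uses no knowledge of the law of $\xi$, and they stress robustness that does not decay with the dimension. Their estimator is a spatial median of outer products of pairwise differences. As they note, its target is not in general proportional to $\Sigma$, and they leave affine equivariant versions for later study. Some structure on $\xi$ is necessary (Remark A below). We take the standard one, *independent components*, and ask what is lost relative to normal theory.

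Write $\varepsilon$ for the fraction of outliers. In elliptical models, Chen, Gao and Ren (2018) obtain a contamination error $O(\varepsilon)$ in operator norm. In the stronger Frobenius norm, polynomial-time estimators attain $O(\varepsilon\log(1/\varepsilon))$ for normal laws and, under conditions on the dimension and effective rank, for elliptical laws (Novikov, 2025, and references there).

For independent components the available robust bounds rest on moments. With four moments, Lai, Rao and Vempala (2016) obtain a Frobenius error of order $\sqrt\varepsilon$, up to a factor growing with $d$. With $k$ moments, Kothari and Steurer (2017) obtain $O(\varepsilon^{1-2/k})$ for the covariance in operator norm. Given nonzero excess kurtosis, they also recover each column of the mixing matrix to within a power of $\varepsilon$. Without contamination, Auddy and Yuan (2023) find minimax rates under moment conditions. Anderson, Goyal, Nandi and Rademacher (2015) treat sources with slightly more than one moment, or with none if the mixing is orthogonal.

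In the present paper we show that *no moments are needed, and the contamination error is $O(\varepsilon)$ in Frobenius norm*. A bound in operator norm, or for each column separately, would lose a factor $\sqrt d$ here. Our main result is a rigidity inequality (Theorem 1.1), from which the estimator follows (Theorem 1.2). Applications are given in Section 2 and the proof of Theorem 1.1 in Section 3. The Appendix contains the U-process bound that yields Theorem 1.2, and a minimax lower bound.

### 1.1 The model, the difference kernel, and a distance

Throughout, $d\ge2$ and
$$X=\mu+A\xi,\qquad \Sigma=AA^\top, \tag{1}$$
with $A$ nonsingular and $\xi_1,\dots,\xi_d$ independent. Point masses count as normal laws. We use one of two conditions.

(i) The laws of the $\xi_j$ belong to a weakly compact set $\mathcal F$ containing no normal law.

(ii) The $\xi_j$ have a common nondegenerate law $F$, which is otherwise arbitrary.

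Any finite set of non-normal laws may serve as $\mathcal F$.

Let $H$ be the law of the kernel $h(X_1,X_2)=X_1-X_2$. It is the law of $AY$, where $Y$ is the difference of two independent copies of $\xi$. Let $\mathcal M$ consist of all laws of vectors $B\tilde Y$, with $B$ nonsingular and $\tilde Y$ having arbitrary independent symmetric components. Let $\mathcal M_0$ be the submodel in which these components are identically distributed. Each member of a model is taken together with a matrix $B$ representing it.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A *monomial* matrix is a nonsingular diagonal matrix times a permutation matrix. Our losses are
$$\ell_{\rm mix}(B,A)=\inf_{\Lambda\ \rm monomial}\|\Lambda B^{-1}A-I\|_F,\qquad \ell_{\rm shape}(B,A)=\inf_{a>0}\|a\,\Sigma^{-1/2}BB^\top\Sigma^{-1/2}-I\|_F .$$
The first is the index of Ilmonen, Nordhausen, Oja and Ollila (2010) without its normalizing factor $(d-1)^{-1/2}$.

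Since total variation distance $d_{TV}$ cannot be estimated from a sample, we use a weaker distance. Put $\chi(x)=\max(-1,\min(x,1))$. Consider networks on $\mathbb R^d$ with four hidden layers, each having $16d$ units of each of the types
$$x,\qquad x_+,\qquad x_+^2,\qquad 1\{x>0\}.$$
Each unit acts on an arbitrary affine function of the preceding layer. A *test* is $\chi$ applied to an affine function of the last layer. Define
$$D(P,Q)=\sup_{\text{tests }\phi}\Big|\int\phi\,dP-\int\phi\,dQ\Big| .$$
Then $D\le2d_{TV}$. Writing $gP$ for the image of $P$ under a nonsingular matrix $g$, we also have $D(gP,gQ)=D(P,Q)$. The architecture matters only in that it has $O(d^2)$ parameters and can express the few functions used in Section 3. Products are formed there by $4xy=(x+y)^2-(x-y)^2$.

### 1.2 Rigidity of independent component models

#### 1.2.1 Classical results

The Darmois-Skitovich theorem states that if $W_1,\dots,W_k$ are independent, and $\sum a_jW_j$ is independent of $\sum b_jW_j$, then $W_j$ is normal whenever $a_jb_j\ne0$ (Kagan, Linnik and Rao, 1973, Chapter 3). It gives exact identifiability of $A$ up to order and scale (Comon, 1994). For stability versions in fixed dimension, see Gabovich (1981).

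For normal laws there is a dimension-free inequality, the quantitative form of the Feldman-Hájek theorem (Devroye, Mehrabian and Reddad, 2018, Theorem 1.1):
$$d_{TV}\big(N(0,I),N(0,gg^\top)\big)\ \ge\ \tfrac1{100}\min\{1,\|gg^\top-I\|_F\}. \tag{2}$$
For an arbitrary law, Shepp (1965) showed that an i.i.d. sequence can be distinguished from its *translate* by any sequence that is not square summable. The following result plays the same role for *linear maps*.

#### 1.2.2 A dimension-free inequality

**Theorem 1.1** *There are constants $c,K>0$, depending only on $\mathcal F$ in* (a) *and only on $F$ in* (b), *such that the following hold for all $d$, all $A$, and $0<\delta\le c$.*

(a) *Assume* (i). *If $Q\in\mathcal M$ has matrix $B$ and $D(H,Q)\le\delta$, then there is a monomial $\Lambda$ with*
$$\|\Lambda B^{-1}A-I\|_F\le K\delta \tag{3}$$
*and*
$$\Pr\big(|\Lambda B^{-1}AY-Y|>t\big)\le K\delta/t,\qquad 0<t\le1. \tag{4}$$

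(b) *Assume* (ii). *If $Q\in\mathcal M_0$ has matrix $B$ and $D(H,Q)\le\delta$, then $\ell_{\rm shape}(B,A)\le K\delta$.*

No regularity is required of the components of $Q$. If two laws of the form (1) are within $\delta/4$ in total variation, their difference laws are within $\delta$ in $D$, so the theorem applies to them.

#### 1.2.3 The estimator

Suppose that $X_1,\dots,X_n$ are drawn independently from (1), after which at most $\varepsilon n$ of them are replaced by arbitrary points, possibly depending on the sample. Let $H_n$ place equal mass on the $n(n-1)$ differences of the resulting points. A *fit in $\mathcal M$* is any $\hat Q\in\mathcal M$, with its matrix $\hat A$, such that
$$D(\hat Q,H_n)\le\inf_{Q\in\mathcal M}D(Q,H_n)+1/n .$$
Fits in $\mathcal M_0$ are defined likewise. The set of fits is affine equivariant and does not involve $\varepsilon$, $F$ or $\mathcal F$. This is the minimum distance principle of Donoho and Liu (1988), with network tests as in Gao, Yao and Zhu (2020).

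**Theorem 1.2** *There are constants $c,K>0$, depending only on $\mathcal F$ in* (a) *and only on $F$ in* (b), *with the following property. Let $x>0$ and suppose that*
$$\delta_n:=\varepsilon+\sqrt{\frac{d^2\log d+x}{n}}\le c .$$
*Then with probability at least $1-e^{-x}$:*

(a) *under* (i), *every fit in $\mathcal M$ satisfies* (3) *and* (4) *for some monomial $\Lambda$, with $B=\hat A$, $\delta=\delta_n$, and $Y$ independent of the data;*

(b) *under* (ii), *every fit in $\mathcal M_0$ satisfies $\ell_{\rm shape}(\hat A,A)\le K\delta_n$.*

We note three consequences.

- *Breakdown.* The shape estimator neither explodes nor collapses up to a fraction of outliers that does not depend on $d$.
- *Root-$n$ consistency.* For clean data and fixed $d$, this holds for every nondegenerate $F$, however heavy its tails.
- *Optimality.* If $F$ has finite variance and finite Fisher information, no estimator improves on the order $\min(1,\varepsilon+d/\sqrt n)$, even with $F$ known (Theorem A.2).

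## 2 Examples and applications

**Example A** *Nonparametric estimation of a correlation matrix.* Assume (ii). Let $\Gamma$ and $\hat\Gamma$ be the correlation matrices associated with $\Sigma$ and $\hat\Sigma=\hat A\hat A^\top$. When $F$ has finite variance, $\Gamma$ is the usual correlation matrix of $X$. On the event in Theorem 1.2(b),
$$\|\hat\Gamma-\Gamma\|_F\le K\|\Gamma\|\,\delta_n. \tag{5}$$
To see this, rescale the coordinates so that $\Sigma=\Gamma$, which leaves the loss unchanged. Then $a\hat\Sigma=\Gamma^{1/2}(I+C)\Gamma^{1/2}$ with $r:=\|C\|_F=O(\delta_n)$, and we may assume $r\le1/2$. Hence $\|a\hat\Sigma-\Gamma\|_F\le\|\Gamma\|r$. The diagonal entries of $a\hat\Sigma$ are $1+s_j$, with $|s_j|\le r$ and $\sum s_j^2\le\|C\Gamma^{1/2}\|_F^2\le\|\Gamma\|r^2$. Its rows have length at most $\frac32\|\Gamma\|^{1/2}$. Normalizing the diagonal therefore changes it by $O(\|\Gamma\|r)$, which gives (5). For i.i.d. components, $\hat\Gamma$ is thus an estimator of the kind sought by Zhou and Serfling (2008, Remark B). ■

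**Example B** *Heavy-tailed sources.* For Cauchy components $|Y|$ is of order $d$, and (3) alone would not separate the sources. Inequality (4) does, with Euclidean error $O_P(\delta)$ over all $d$ coordinates together.

Heavy tails in fact strengthen (3). Suppose, in addition to (i), that $\Pr(|Y_j|>y)\ge\beta y^{-\alpha}$ for all $j$ and $y\ge1$, where $0<\alpha<2$. Inequality (17) below, with $k$ a small multiple of $1/\delta$, gives
$$\Big(\sum_j|(\Lambda B^{-1}A-I)e_j|^\alpha\Big)^{1/\alpha}\le K\delta,$$
where $K$ now depends also on $\alpha$ and $\beta$. For Cauchy sources, the *sum* of the $d$ column errors is $O(\delta)$. ■

**Example C** *An analogue of* (2) *for every non-normal law.* Let $\xi$ have i.i.d. components with a non-normal law $F$. Lemma 3.4 below shows that for every nonsingular $g$ and every $b\in\mathbb R^d$,
$$d_{TV}\big(\mathcal L(g\xi+b),\mathcal L(\xi)\big)\ge c(F)\min\Big\{1,\ \min_\sigma\|g-\sigma\|_F\Big\},$$
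where $\sigma$ ranges over the signed permutation matrices. ■

**Remark A** *Why a new approach is needed.* A law with finite covariance is arbitrarily close in total variation to laws having any prescribed nonsingular correlation matrix: mix in a small amount of a suitable normal law. So robust estimation of correlation is impossible without some structure on $\xi$.

Also, the dimension-free breakdown point $0.293$ of the spatial median of $(X_1-X_2)(X_1-X_2)^\top/2$ refers to explosion only. Under the mixture of $N(0,I)$ with mass $\varepsilon$ at the origin, this kernel equals $0$ with probability $\varepsilon^2$, while its expected spatial sign has norm $(1-\varepsilon^2)/\sqrt d$. The spatial median is therefore the zero matrix once $\varepsilon\ge d^{-1/4}$. ■

**Remark B** *Limitations.* Unlike several of the estimators cited in Section 1, ours comes with no polynomial-time algorithm. The constants arise from compactness and are not explicit. In part (a) they must deteriorate as the components approach normality. In part (b) we have not shown that they remain bounded in that limit. We do not know whether the factor $\sqrt{\log d}$ is needed. ■

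## 3 Proof of Theorem 1.1

Changing the signs of some components of $Q$ is a linear map that preserves $Q$, and so nearly preserves $H$. We show that such a map is close to a sign change of $Y$. Lemma 3.2 does this for a single component. Lemma 3.3 lets us add components one at a time without accumulating error. Taking powers of the maps then gives a bound linear in $\delta$.

By invariance of $D$ we take $A=I$, so that $H$ is the law of $Y$, and we put $M=B^{-1}$. Until the proof of part (b) we assume (i). Constants $c,K$ depend only on $\mathcal F$ and may change from line to line. The laws of the $Y_j$ lie in a weakly compact set. They have nonnegative characteristic functions, and none is normal, by Cramér's decomposition theorem. In particular they are uniformly tight, and $E\min(1,Y_j^2)\ge c_0>0$.

For $S\subset\{1,\dots,d\}$ let $I_S$ be the coordinate projection, and put
$$J_S=2I_S-I,\qquad \Pi_S=BI_SM,\qquad \Delta_S=\Pi_S-I_S=\sum_{i\in S}\Delta_{\{i\}} .$$
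If $W\sim Q$, then $\Pi_SW$ and $(I-\Pi_S)W$ are independent and symmetric. By the triangle inequality,
$$gQ=Q\quad\Longrightarrow\quad D(gH,H)\le2\delta. \tag{6}$$

We measure the size of a matrix $C$ by
$$\nu(C)=\sum_kE\min\big(1,|Ce_k|^2Y_k^2\big).$$
Minkowski's inequality and the definition give
$$\nu(C+\tilde C)^{1/2}\le\nu(C)^{1/2}+\nu(\tilde C)^{1/2},\qquad \nu(TC)\le\max(1,\|T\|^2)\,\nu(C). \tag{7}$$
Further,
$$c_0\min(1,\|C\|_F^2)\le\nu(C),\qquad \Pr(|CY|>1)\le\nu(C). \tag{8}$$
The first inequality in (8) uses $\min(1,ab)\ge\min(1,a)\min(1,b)$. For the second, truncate the independent symmetric vectors $Y_kCe_k$ at length 1 and apply Chebyshev's inequality.

**Lemma 3.1** *There is a constant $L\ge4$, depending only on $\mathcal F$, with the following properties.*

(a) *For a unit vector $u$, put $\psi_u(y)=\chi\big(L^{-1}\sum_ju_j\chi(y_j/L)\big)$. This function is odd, 1-Lipschitz, and nondecreasing in the direction $u$. There is an event $\Omega_u$ of probability at least $1/2$, depending only on the $Y_j$ with $u_j\ne0$, on which*
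$$|\psi_u(Y+tu)-\psi_u(Y)|\ge\frac{\min(1,|t|)}{2L^2}\quad\text{for all }t .$$

(b) *For each $j$ there is an odd $C^1$ function $f_j$, a linear combination of 16 functions $(sy+t)_+^2$, with*
$$Ef_j'(Y_j)=1,\qquad E\,Y_jf_j(Y_j)=0 .$$
*It vanishes outside $[-L,L]$, and $|f_j|$, $|f_j'|$ and the Lipschitz constant of $f_j'$ are at most $L$.*

*Proof.* (a) Take $L$ with $\Pr(|Y_j|>L-1)\le1/8$ for all $j$. Let $\Omega_u$ be the event that
$$\sum_j u_j^2\,1\{|Y_j|>L-1\}\le\tfrac12\quad\text{and}\quad\Big|L^{-1}\sum_j u_j\chi(Y_j/L)\Big|\le\tfrac12 .$$
Each condition fails with probability at most $1/4$, by the Markov and Chebyshev inequalities. On $\Omega_u$, for $|t|\le1$, the argument of the outer $\chi$ increases in $t$ at a rate between $1/(2L^2)$ and $1/L^2$, and so stays in $[-1,1]$. Monotonicity covers $|t|>1$.

(b) Let $\zeta(y)=\sum_{i=0}^3(-1)^i\binom3i(y-i)_+^2$, a nonnegative $C^1$ function supported on $[0,3]$. Let $G$ be the law of $Y_j$. We claim that the vectors $(Ef'(Y_j),E\,Y_jf(Y_j))$, for $f(y)=\zeta(sy+t)$ with $s>0$, span $\mathbb R^2$.

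Otherwise there is $(\alpha,\beta)\ne0$ such that the distribution $\alpha\,\partial G+\beta yG$ annihilates all these $f$. They include all translates of an approximate identity, so $\alpha\,\partial G+\beta yG=0$. This forces $G$ to be normal, or a point mass if $\alpha=0$, a contradiction.

Since $G$ is symmetric, replacing $f$ by its odd part leaves the vector unchanged. A combination of two such odd parts therefore gives $f_j$. The vectors are weakly continuous in $G$, so the same pair works in a neighborhood of $G$, with bounded coefficients. Compactness makes the bounds uniform. ■

Part (a) uses the device behind Shepp's (1965) theorem: a weighted sum of bounded monotone functions detects a shift.

**Lemma 3.2** *For every $\eta_1>0$ there is $\delta_1>0$, depending only on $\eta_1$ and $\mathcal F$, such that if $\delta\le\delta_1$, the columns of $B$ can be ordered so that $\nu(\Delta_{\{i\}})\le\eta_1$ for all $i$.*

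*Proof.* *Step 1: rows.* Fix a small $\eta>0$. We claim that if $\delta$ is small enough, uniformly in $d$, then for all $S$ and $j$ there is $\pi_j(S)\in\{0,1\}$ with
$$E\min\big(1,|(\Pi_SY)_j-\pi_j(S)Y_j|\big)\le\eta. \tag{9}$$
Suppose that this fails along a sequence of instances with $\delta\to0$. Write $(\Pi_SY)_j=\alpha Y_j+R$, with $R$ symmetric and independent of $Y_j$, and consider the linear forms
$$W_1=\alpha Y_j+R,\qquad W_2=(1-\alpha)Y_j-R .$$
Under $Q$ the same two forms are independent and symmetric. Indicators of quadrants and slabs in these forms are tests.

For independent symmetric variables, $\Pr(|U|>y)\le2\Pr(|U+V|>y)$. Applying this under $Q$ and transferring to $H$ gives
$$\Pr(|W_1|>y)\le2\Pr(|Y_j|>y)+3\delta .$$
Applying it again under $H$ shows that $\alpha Y_j$ and $R$ are tight. Hence $\alpha$ is bounded, and along a subsequence $\alpha$ and the laws of $Y_j$ and $R$ converge.

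The joint cdf of $(W_1,W_2)$ is within $3\delta$ of the product of its marginals, so $W_1$ and $W_2$ are independent in the limit. The limit of $Y_j$ is not normal, so the Darmois-Skitovich theorem gives $\alpha\in\{0,1\}$ in the limit. Then $R$ is independent of both $Y_j$ and one of $Y_j\pm R$. Comparing characteristic functions gives $|Ee^{itR}|=1$ near $t=0$. Since $R$ is symmetric, $R=0$. This contradicts the failure of (9).

Next, for any vector $v$ and $\eta\le1/4$,
$$E\min(1,|v^\top Y|)\le\eta\quad\Longrightarrow\quad\sum_kE\min(1,v_k^2Y_k^2)\le28\eta. \tag{10}$$
Indeed, for $0\le t\le1$ the product of the nonnegative numbers $E\cos(tv_kY_k)$ is at least $1-2\eta$. Hence $\sum_kE(1-\cos(tv_kY_k))\le4\eta$. Integrate over $t$ and use $1-(\sin y)/y\ge\min(1,y^2)/7$.

*Step 2: matching.* By (9), (10) and (8), row $j$ of $\Pi_S$ is within $1/4$ of $\pi_j(S)e_j$ when $\eta$ is small. Since $\Pi_S$ is additive in $S$, so is the integer $\pi_j(S)$, and it equals 1 on the full set. Thus $\pi_j(\{i\})=1$ for exactly one $i=i(j)$. The matrix $\Pi_{\{i\}}$ has rank one, so it cannot have rows within $1/4$ of two different coordinate vectors. Hence $j\mapsto i(j)$ is a bijection, and we order the columns of $B$ so that $i(j)=j$.

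*Step 3: columns.* Write $\Pi_{\{i\}}=aw^\top$, where $w^\top$ is row $i$. Then $a=e_i+b$ with $b_i=0$. Suppose $b\ne0$, and put $u=b/|b|$ and $s=w^\top Y$. By (9), $E|\chi(s)-\chi(Y_i)|\le2\eta$.

The test $\chi(w^\top y)\,\psi_u(y-aw^\top y)$ has mean zero under $Q$. Also $E\chi(Y_i)\psi_u(Y)=0$, since $\psi_u$ ignores coordinate $i$. Therefore
$$E\,\chi(s)\big[\psi_u(Y)-\psi_u(Y-s|b|u)\big]\le\delta+2\eta .$$
The integrand is nonnegative, and on $\Omega_u$ it is at least $\chi(s)^2\min(1,|b|)/(2L^2)$. Since $\Omega_u$ is independent of $Y_i$, we have $E[\chi(s)^2;\Omega_u]\ge c_0/2-4\eta$. Thus $|b|\le K(\delta+\eta)$ for small $\delta$ and $\eta$.

Finally, $\Delta_{\{i\}}=be_i^\top+a(w-e_i)^\top$. So (7) and (10) give
$$\nu(\Delta_{\{i\}})^{1/2}\le\big(E\min(1,|b|^2Y_i^2)\big)^{1/2}+|a|\sqrt{28\eta}.$$
By tightness this is at most $\eta_1^{1/2}$ when $\eta$, and then $\delta$, are small enough. ■

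The next lemma is the central step. It says that an approximate symmetry which is moderately close to a sign change must be very close to it.

**Lemma 3.3** *There are $\eta_0,K_0>0$, depending only on $\mathcal F$, such that the following holds. Let $\Pi^2=\Pi$, $R=2\Pi-I$, and $\Delta=\Pi-I_S$ for some $S$. If $\nu(\Delta)\le\eta_0$, then*
$$\nu(\Delta)\le K_0\,D(RH,H).$$

*Proof.* *Step 1: a change of coordinates.* Put $J=J_S$ and $\gamma=D(RH,H)$. By (8) we may assume $\|\Delta\|\le1/10$. Blocks refer to $S$ and its complement. The identity $\Pi^2=\Pi$ gives
$$\Delta^2=(I-I_S)\Delta(I-I_S)-I_S\Delta I_S .$$
So $\Delta^2$ is block diagonal, and $J\Delta+\Delta^2$ has zero diagonal blocks. Define
$$C=(I-\Delta^2)^{-1}(J+\Delta)\Delta,\qquad\text{so that}\qquad I+C=(I-\Delta^2)^{-1}\big[I_S\Pi+(I-I_S)(I-\Pi)\big].$$
Then $C$ has zero diagonal blocks and $(I+C)R=J(I+C)$. By (7), $\nu:=\nu(C)$ and $\nu(\Delta)$ are within a factor 4 of each other.

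Let $Z=Y+CY$. For every test $\phi$ with $\phi(Jz)=-\phi(z)$, the test $y\mapsto\phi((I+C)y)$ changes sign under $R$. Hence
$$|E\phi(Z)|\le\gamma. \tag{11}$$

Write the columns of $C$ as $\lambda_ku_k$, with $\lambda_k\ge0$ and $|u_k|=1$, omitting zero columns from the sums below. The vector $u_k$ is supported on the block not containing $k$. By (8),
$$\lambda^*:=\max_k\lambda_k\le\|C\|\le K\sqrt\nu .$$
Put $V_k=\lambda_kY_k$, so that $CY=\sum V_ku_k$. For a constant $\kappa\in(0,1)$ to be chosen, let
$$p=\sum_k\Pr(|V_k|>\kappa),\qquad q=\sum_kE\,V_k^21\{|V_k|\le\kappa\}.$$
Then $\nu\le p+q$, $q\le\nu$ and $p\le\nu/\kappa^2$. We bound $q$ and $p$ by separate tests. Throughout, $\eta_0$ is taken small in terms of $\kappa$.

*Step 2: small terms.* In this step $K$ does not depend on $\kappa$. Let $f(z)=(f_j(z_j))_{j\le d}$, and use the test
$$\phi_1(z)=\chi\big(\langle f(z),Cz\rangle\big),$$
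which changes sign under $J$. Put $\bar Y_k=Y_k1\{|V_k|\le\kappa\}$ and $U=C\bar Y$. Then $\Pr(\bar Y\ne Y)\le p$, and
$$E|U|^2=q,\qquad E|U|^4\le3q^2+\kappa^2q\le2\kappa^2q,\qquad E|U|^3\le2\kappa q .$$
We may assume $\|C\|\le\kappa$, $p\le\kappa$ and $\kappa/\lambda^*>L$. Since $f_j$ vanishes outside $[-L,L]$, it follows that $E\,\bar Y_jf_j(\bar Y_j)=0$ and $|Ef_j'(\bar Y_j)-1|\le L\kappa$.

Expand $\langle f(\bar Y+U),C(\bar Y+U)\rangle=T_0+T_1+T_2+T_3$, where
$$T_0=\langle f(\bar Y),C\bar Y\rangle,\qquad T_1=\langle f(\bar Y),C^2\bar Y\rangle,$$
$$T_2=\langle f(\bar Y+U)-f(\bar Y),U\rangle,\qquad T_3=\langle f(\bar Y+U)-f(\bar Y),CU\rangle .$$
The variables $f_i(\bar Y_i)\bar Y_k$ have mean zero, *including when $i=k$*. They are uncorrelated for distinct sets $\{i,k\}$. So for any matrix $N$, the form $\langle f(\bar Y),N\bar Y\rangle$ has mean zero and second moment at most $2L^2E|N\bar Y|^2$. Thus
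$$ET_1=0,\qquad ET_0^2\le Kq,\qquad ET_1^2\le K\kappa^2q .$$
Since $U_j$ is independent of $Y_j$,
$$ET_2\ge\sum_jEf_j'(\bar Y_j)\,EU_j^2-L\,E|U|^3\ge(1-K\kappa)q .$$
Also $|T_2|\le L|U|^2$ and $|T_3|\le L\kappa|U|^2$. Hence $W=T_1+T_2+T_3$ satisfies $EW\ge(1-K\kappa)q$ and $EW^2\le K\kappa^2q$.

The variable $T_0$ is symmetric, so $E\chi(T_0)=0$. Moreover,
$$|\chi(T_0+W)-\chi(T_0)-W|\le|W|\,1\{|T_0|+|W|>1\}\le|W|(|T_0|+|W|),$$
and the right side has mean at most $K\kappa q$. Therefore $E\phi_1(Z)\ge(1-K\kappa)q-2p$. Fix $\kappa$ so that $K\kappa\le1/2$. By (11),
$$q\le2\gamma+4p. \tag{12}$$

*Step 3: large terms.* Constants may now depend on the fixed $\kappa$. Let $\theta$ be the odd function equal to 0 on $[0,\kappa/2]$, equal to 1 on $[\kappa,\infty)$, and linear in between. Use
$$\phi_2(z)=\sum_k\theta(\lambda_kz_k)\,\psi_{u_k}(z)\,1\Big\{2\lambda_k^2z_k^2>\sum_l\lambda_l^2z_l^2\Big\}.$$
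At most one indicator is nonzero, so $|\phi_2|\le1$ and $\phi_2$ is a test. It changes sign under $J$.

Let $G_k=\{|V_k|>\kappa/4\}$, so that $\sum\Pr(G_k)=O(\nu)$. Put $\tilde V_k=V_k1_{G_k^c}$ and $\tilde U=\sum\tilde V_ku_k$. Then $E|\tilde U|^2=E|\tilde V|^2\le\nu$. The same bound holds conditionally on any value of $Y_k$ for which $G_k$ occurs.

If no $G_k$ occurs, then $\phi_2(Z)=0$ unless $\lambda^*|\tilde U|>\kappa/4$, an event of probability $O(\nu^2)$. Also $\sum_{k\ne l}\Pr(G_k\cap G_l)=O(\nu^2)$. Hence
$$E\phi_2(Z)=\sum_kE[\phi_2(Z);G_k]+O(\nu^2).$$

Condition on a value of $Y_k$ for which $G_k$ occurs. Outside an event of conditional probability $O(\nu)$, no other $G_l$ occurs, $|\tilde V|\le\kappa/20$, and $|\tilde U|\le1$. In that case $Z=Y+V_ku_k+\tilde U$. The vector $(\lambda_lZ_l)_l$ then differs from $V_ke_k$ by at most
$$\kappa/20+\lambda^*(|V_k|+1)\le|V_k|/4,$$
so the $k$th indicator equals 1. Since $Z_k=Y_k+\tilde U_k$, and $\theta$ and $\psi_{u_k}$ are Lipschitz,
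$$\big|\phi_2(Z)-\theta(V_k)\psi_{u_k}(Y+V_ku_k)\big|\le K|\tilde U| .$$
The conditional mean of the right side is $O(\sqrt\nu)$, and $\theta(V_k)=0$ off $G_k$. Summing over $k$,
$$E\phi_2(Z)=\sum_kE\,\theta(V_k)\psi_{u_k}(Y+V_ku_k)+O(\nu^{3/2}).$$

The function $\psi_{u_k}$ ignores coordinate $k$. By Lemma 3.1(a), $E\psi_{u_k}(Y+tu_k)$ has the sign of $t$ and modulus at least $\min(1,|t|)/(4L^2)$. The last sum is therefore at least $\kappa p/(4L^2)$. By (11),
$$p\le K(\gamma+\nu^{3/2}). \tag{13}$$

Together, (12) and (13) give $\nu\le K(\gamma+\nu^{3/2})$. For small $\eta_0$ the last term is absorbed into the left side. ■

To reach a linear bound we take powers, as in the familiar argument that a matrix group has no small subgroups. By invariance of $D$,
$$D(g^kH,H)\le k\,D(gH,H). \tag{14}$$
Also, if $\|g^i-I\|\le1/2$ for $0\le i<k$, then $T=(k^{-1}\sum_{i<k}g^i)^{-1}$ exists and
$$k(g-I)=T(g^k-I),\qquad\|T\|\le2. \tag{15}$$

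**Proof of Theorem 1.1(a).** Let $\delta$ be so small that Lemma 3.2 applies with $\eta_1=\eta_0/4$, and $2K_0\delta\le\eta_0/4$. The matrix $R_S=2\Pi_S-I$ preserves $Q$, so (6) applies to it. We claim that
$$\nu(\Delta_S)\le2K_0\delta\quad\text{for all }S. \tag{16}$$
This is trivial for the empty set. If it holds for $S$, then $\nu(\Delta_{S\cup\{i\}})\le\eta_0$ by (7), and Lemma 3.3 improves this to $2K_0\delta$. So (16) follows by induction.

Now fix $S$, and put $J=J_S$ and $g=JR_S=I+2J\Delta_S$. Since $JH=H$, we have $D(gH,H)\le2\delta$. Since $JgJ=g^{-1}$, each $Jg^k$ is an involution, and $D(Jg^kH,H)\le2k\delta$ by (14). The projection $(I+Jg^k)/2$ differs from $I_S$ by
$$\Delta^{(k)}=\tfrac12J(g^k-I),\qquad\text{and}\qquad\Delta^{(k+1)}=\Delta^{(k)}+Jg^kJ\Delta_S .$$

We claim that $\nu(\Delta^{(k)})\le2K_0k\delta$ for $1\le k\le c_1/\delta$, if $c_1$ is small enough. For $k=1$ this is (16). If it holds for $k$, then $\|g^k-I\|\le1/2$ by (8), and so $\nu(\Delta^{(k+1)})\le\eta_0$ by (7) and (16). Lemma 3.3 then gives the claim for $k+1$. Using (15) and (7), we obtain
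$$\nu(k\Delta_S)\le8K_0k\delta,\qquad1\le k\le c_1/\delta .$$

Finally, let $S$ be a uniformly random subset. The average of $J_SBJ_S$ is the diagonal part $\Lambda$ of $B$. Since $J_SBJ_SM=I+2J_S\Delta_S$, the matrix $C=\Lambda M-I$ is the average of $2J_S\Delta_S$.

Because $\sum_i\Delta_{\{i\}}=0$, the vector $W_l=2\Delta_Se_l$ is a sum $\sum_i\pm\Delta_{\{i\}}e_l$ with independent random signs. Thus $E_S|W_l|^4\le3(E_S|W_l|^2)^2$, while $|Ce_l|^2\le E_S|W_l|^2$. By the Paley-Zygmund inequality, $|\Delta_Se_l|\ge|Ce_l|/4$ with probability at least $3/16$. Hence
$$\nu(kC)\le\tfrac{256}{3}\,E_S\,\nu(k\Delta_S)\le Kk\delta,\qquad1\le k\le c_1/\delta. \tag{17}$$

Take $k=\lfloor c_2/\delta\rfloor$ with $c_2$ small. Then (8) gives $\|kC\|_F\le1$, which is (3), and shows that $\Lambda$ is nonsingular for small $\delta$. Taking $k=\lceil1/t\rceil$ in (17) and (8) gives (4). If this $k$ exceeds $c_1/\delta$, then (4) is trivial for large $K$. Undoing the ordering of columns in Lemma 3.2 makes $\Lambda$ monomial. ■

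For part (b) we must also control the scales of the components.

**Lemma 3.4** *Assume* (ii) *with $F$ non-normal. There are $c,K>0$, depending only on $F$, such that if $g$ is nonsingular and $D(gH,H)\le\gamma$, where $0<\gamma\le c$, then $\|\sigma g-I\|_F\le K\gamma$ for some signed permutation $\sigma$.*

*Proof.* *Step 1: a bound of order $\sqrt\gamma$.* Apply part (a) with $\mathcal F=\{F\}$ and $Q=g^{-1}H$. This gives a positive diagonal $\Lambda$ and a signed permutation $\sigma$ such that $\Lambda\sigma g=I+C$, with $\|C\|_F\le K\gamma$ and $\Pr(|CY|>\sqrt\gamma)\le K\sqrt\gamma$. Since $\sigma H=H$, we have $D((I+C)H,\Lambda H)\le\gamma$. So every 1-Lipschitz test satisfies
$$|E\phi(\Lambda Y)-E\phi(Y)|\le K\sqrt\gamma. \tag{18}$$

Put $b_j=\chi(\Lambda_{jj}-1)$, suppose $b\ne0$, and let $u=b/|b|$. Enlarge $L$ so that $m:=E|Y_1|1\{|Y_1|\le L/2\}\ge1/L$. Take $\phi=\chi\circ T$, where
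$$T(y)=L^{-1}\sum_ju_j\big(r(y_j)-Er(Y_j)\big),\qquad r(y)=\min(|y|/L,1).$$
Each term of $T(\Lambda Y)-T(Y)$ is nonnegative, and
$$T(\Lambda Y)-T(Y)\ge|b|\,W/L^2,\qquad W=\sum_ju_j^2|Y_j|1\{|Y_j|\le L/2\}\le L/2 .$$
By Chebyshev's inequality, $\Pr(|T(Y)|>1/2)\le L^{-2}$. Hence
$$E\phi(\Lambda Y)-E\phi(Y)\ge\frac{\min(1,|b|)}{L^2}\,E\big[W;\,|T(Y)|\le\tfrac12\big]\ge\frac{m\min(1,|b|)}{2L^2}.$$
By (18), $|b|\le K\sqrt\gamma$ for small $\gamma$. Thus $\|\Lambda-I\|_F\le K\sqrt\gamma$, and so $\|\sigma g-I\|_F\le K\sqrt\gamma$.

*Step 2: powers.* Put $g_0=\sigma g$. By (14) and Step 1, for $k\le c_3/\gamma$ the matrix $g_0^k$ is within $1/10$ of some signed permutation in Frobenius norm. For $k=1$ this permutation is $I$. If it is $I$ for $k$, then $\|g_0^{k+1}-I\|_F\le0.21$. Distinct signed permutations are more than 1 apart, so it is $I$ for $k+1$ as well. Now (15), with $k=\lfloor c_3/\gamma\rfloor$, gives $\|g_0-I\|_F\le1/(5k)\le K\gamma$. ■

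**Proof of Theorem 1.1(b).** For each signed permutation $\sigma$, the matrix $g=B\sigma M$ preserves $Q$. So $D(gH,H)\le2\delta$ by (6). It follows that
$$\|B\sigma MM^\top\sigma^\top B^\top-I\|_F=\|gg^\top-I\|_F\le K\delta .$$
For non-normal $F$ this is a consequence of Lemma 3.4. For normal $F$ it follows from (2), because the total variation distance between centered normal laws is attained on a set defined by a quadratic inequality, whose indicator is a test.

The average of $\sigma MM^\top\sigma^\top$ over all $\sigma$ is $aI$, with $a=\operatorname{tr}(MM^\top)/d$. By convexity of the norm, $\|aBB^\top-I\|_F\le K\delta$. ■

## Appendix A: A U-process inequality and a lower bound

**Theorem A.1** *Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. from any law on $\mathbb R^d$. Let $H$ be the law of $X_1-X_2$, and form $H_n$ as in Section 1.2.3. There is an absolute constant $K$ such that, with probability at least $1-e^{-x}$,*
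$$D(H_n,H)\le4\varepsilon+K\sqrt{(d^2\log d+x)/n}.$$

*Proof.* Changing one observation changes $\int\phi\,dH_n$ by at most $4/n$. So it suffices to treat $\varepsilon=0$.

A network of bounded depth with $w$ parameters, whose units are piecewise polynomial with bounded degree and boundedly many pieces, has VC dimension $O(w\log w)$ (Anthony and Bartlett, 1999, Theorem 8.8). The tests thus form a uniformly bounded VC-subgraph class of index $v=O(d^2\log d)$. They are jointly Borel in the argument and parameters, so the suprema involved are universally measurable. For an ordinary empirical law based on $m$ observations, the expected maximal deviation over such a class is $O(\sqrt{v/m})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

By the representation of Hoeffding (1963), used as in Zhou and Serfling (2008, Lemma A.4), $H_n$ is an average of ordinary empirical laws, each based on $\lfloor n/2\rfloor$ independent differences. Convexity gives $E\,D(H_n,H)=O(\sqrt{v/n})$. By the bounded differences inequality, $D(H_n,H)$ exceeds its mean by $\sqrt{8x/n}$ with probability at most $e^{-x}$. ■

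**Proof of Theorem 1.2.** The law $H$ belongs to the model being fitted. Hence every fit satisfies $D(\hat Q,H)\le2D(H_n,H)+1/n$. Apply Theorems A.1 and 1.1. ■

**Theorem A.2** *Let $F$ have finite variance and an absolutely continuous density with finite Fisher information. There is $c>0$, depending only on $F$, such that under* (ii), *for either loss $\ell$ and every estimator $\hat A$,*
$$\sup E\min\{1,\ell(\hat A,A)\}\ge c\min\{1,\ \varepsilon+d/\sqrt n\}.$$
*The supremum is over $\mu$, $A$, and the possibly randomized rules replacing at most $\varepsilon n$ observations.*

*Proof.* By the choice of $\mu$ we may center $F$. Split the coordinates into blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $P_\Theta$ be the law of $A_\Theta\xi$, where
$$A_\Theta=\begin{pmatrix}I&\Theta\\0&I\end{pmatrix},\qquad\|\Theta\|_F\le\tfrac1{20}.$$
Given the second block this is a location family. So, with $s^2$ the variance and $\mathcal I$ the Fisher information,
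$$\int\big(\sqrt{dP_{\Theta_1}}-\sqrt{dP_{\Theta_2}}\big)^2\le\tfrac14\,\mathcal I s^2\,\|\Theta_1-\Theta_2\|_F^2. \tag{19}$$

Suppose that a matrix $B$ has loss below $r\le1/10$ at both $A_{\Theta_1}$ and $A_{\Theta_2}$. We claim that $\|\Theta_1-\Theta_2\|_F=O(r)$. Put $U=A_{\Theta_1}^{-1}A_{\Theta_2}=A_{\Theta_2-\Theta_1}$. There are $C_1,C_2$ with $\|C_i\|_F<r$ such that the following holds.

- For $\ell_{\rm mix}$, the matrix $(I+C_1)U(I+C_2)^{-1}$ is monomial. It is at operator distance less than 1 from $I$, hence diagonal.
- For $\ell_{\rm shape}$, the matrix $U(I+C_2)U^\top$ is a bounded scalar multiple of $I+C_1$.

In each case the claim follows by comparing upper right blocks.

Now let the $\lfloor d^2/4\rfloor$ entries of $\Theta$ range over $\{0,\rho\}$, with $\rho=c\min(n^{-1/2},d^{-1})$. By (19), samples at neighboring vertices are within $1/2$ in total variation. Let $\hat\Theta$ be a vertex at which the loss of $\hat A$ is least. By the claim, $\|\hat\Theta-\Theta\|_F=O(\min\{1,\ell(\hat A,A_\Theta)\})$. By Assouad's lemma, for some $\Theta$ the expected fraction of wrong entries of $\hat\Theta$ is at least $1/4$. This gives a lower bound of order $\rho d$, that is, of order $\min(1,d/\sqrt n)$.

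For the remaining term take $\Theta_1=0$ and $\|\Theta_2\|_F=c\varepsilon$, so that $d_{TV}(P_{\Theta_1},P_{\Theta_2})\le\varepsilon/4$ by (19). The two samples can be coupled to differ in at most $\varepsilon n$ places with probability at least $3/4$. On that event one may be replaced by the other, and by the claim the estimator has loss at least a multiple of $\varepsilon$ at one of the two parameters. ■

## References

Anderson, J., Goyal, N., Nandi, A., Rademacher, L., 2015. Heavy-tailed independent component analysis. arXiv:1509.00727.

Anthony, M., Bartlett, P. L., 1999. Neural Network Learning: Theoretical Foundations. Cambridge University Press, Cambridge.

Auddy, A., Yuan, M., 2023. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Chen, M., Gao, C., Ren, Z., 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist. 46, 1932–1960.

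Comon, P., 1994. Independent component analysis, a new concept? Signal Processing 36, 287–314.

Devroye, L., Mehrabian, A., Reddad, T., 2018. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Donoho, D. L., Liu, R. C., 1988. The "automatic" robustness of minimum distance functionals. Ann. Statist. 16, 552–586.

Gabovich, Yu. R., 1981. Stability of the characterization of the multivariate normal distribution in the Skitovich-Darmois theorem. J. Soviet Math. 16, 1341–1349.

Gao, C., Yao, Y., Zhu, W., 2020. Generative adversarial nets for robust scatter estimation: a proper scoring rule perspective. J. Mach. Learn. Res. 21.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Ilmonen, P., Nordhausen, K., Oja, H., Ollila, E., 2010. A new performance index for ICA: properties, computation and asymptotic analysis. In: Latent Variable Analysis and Signal Separation, Springer, 229–236.

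Kagan, A. M., Linnik, Yu. V., Rao, C. R., 1973. Characterization Problems in Mathematical Statistics. Wiley, New York.

Kothari, P. K., Steurer, D., 2017. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.

Lai, K. A., Rao, A. B., Vempala, S., 2016. Agnostic estimation of mean and covariance. In: Proceedings of the 57th IEEE Symposium on Foundations of Computer Science, 665–674.

Novikov, G., 2025. Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

Shepp, L. A., 1965. Distinguishing a sequence of random variables from a translate of itself. Ann. Math. Statist. 36, 1107–1112.

van der Vaart, A. W., Wellner, J. A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Zhou, W., Serfling, R., 2008. Multivariate spatial U-quantiles: a Bahadur-Kiefer representation, a Theil-Sen estimator for multiple regression, and a robust dispersion estimator. J. Statist. Plann. Inference 138, 1660–1678.
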